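\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Limits On The Sale Of Spectrum To Price-Setting Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
New spectrum creates welfare only if providers are willing to take it. We study its sale at non-negative per unit prices to $n$ providers who then compete in prices, with smooth concave demand and latency equal to the $d$th power of the load. If $n\geq d+2$, an equal split of any amount of spectrum sells at a positive price, and welfare tends to the full surplus as the amount grows. If $2\leq n\leq d+1$, a constant fraction of that surplus is lost however much is offered, however it is divided, and even if it is free. This lower bound covers equilibria in which pricing is pure at and near the chosen holdings. It extends to mixed pricing when $n=2$ or when $n$ is below a constant multiple of $d/\log d$. For a duopoly with linear demand and latency, small endowments, pure pricing and no unlicensed band, the best attainable welfare lies between $90.76\%$ and $90.95\%$ of the full surplus.
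\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the debate on spectrum policy concerns who should receive newly released bandwidth, and presumes that commercial providers want it. However, congestion is also what lets competing providers charge positive prices. A provider who adds bandwidth provokes price cuts from her rivals, and she may do better by declining it.

Subramanian, Honig and Berry~\cite{SHB} compare several market structures in a model of congestible resources, and then let the providers buy bandwidth. For two providers with linear demand and latency, they show that revenue is concave in a provider's own bandwidth. They deduce that a planner can sell any chosen allocation at suitable per unit prices, and they leave more providers and other latencies to future work. Their game is described as one in which providers set prices, but best responses are computed with the rival's \emph{quantity} held fixed. Their formulas are thus those of Cournot competition, which is how they appear in~\cite{BHNSV}. Here we ask how far the conclusion extends when providers do set prices.

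That firms limit capacity to soften price competition is a classical idea~\cite{KS,FT}. The closest work is that of De Borger and Van Dender~\cite{DV}, who study sequential capacity and price choices in a congestible duopoly. They find that capacity is under-provided, and that the stable equilibria are asymmetric when it is cheap. Tight efficiency bounds for a two-stage game with $n$ firms are given in~\cite{ABO}, but with hard capacity limits and no latency. The models of~\cite{JWV,HS} have latency and many firms, but capacity and price are chosen simultaneously, so rivals cannot respond to an investment. The welfare losses from unlicensed spectrum in~\cite{NZBHV} are for fixed licensed holdings.

Our aim is to find how many providers are needed for the loss from this restraint to vanish as spectrum becomes abundant. For latency of integer degree $d$ and locally pure pricing, the answer is exactly $d+2$, for every smooth concave demand. The lower bound allows unequal offers and a different price for each provider. To our knowledge, neither this threshold nor the welfare ceiling that we derive for the linear duopoly was known.

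Section~\ref{sec:model} gives the model. Section~\ref{sec:results} analyzes prices for fixed holdings, and Section~\ref{sec:invest} adds the purchase stage and states the main theorems. Section~\ref{sec:discuss} discusses consequences and limitations, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Model}\label{sec:model}

There are $n\geq2$ providers and a unit mass of users. Demand at delivered price $\lambda\in[0,p_{\max}]$ is $D(\lambda)$, where $D$ is twice continuously differentiable on this closed interval and
\begin{align*}
D(0)=1,\quad D(p_{\max})=0,\quad D'<0,\quad D''\leq0 .
\end{align*}
Its inverse $P$ is then also concave and decreasing. Provider $i$ holds bandwidth $C_i$, asks a price $p_i\in[0,p_{\max}]$, carries traffic $q_i$ and earns $p_iq_i$. Her users incur latency $l_i=(q_i/C_i)^d$, where $d\geq1$ is real. Providers with no bandwidth are left out of the pricing stage. In the user (Wardrop) equilibrium, $\lambda$ is the unique solution of
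\begin{align}\label{eq:wardrop}
\sum_i q_i=D(\lambda),\qquad q_i=C_i(\lambda-p_i)_+^{1/d}.
\end{align}
Total welfare and the full surplus are
\begin{align*}
T=\int_0^{D(\lambda)}\!P(q)\,dq-\sum_iq_il_i,\qquad T_\infty=\int_0^1P(q)\,dq .
\end{align*}
Revenues are continuous in prices, so the pricing game always has a mixed equilibrium~\cite{Gl}.

The purchase stage follows~\cite{SHB}. Provider $i$ has an endowment $e_i\geq0$ and is offered a finite amount of extra bandwidth at a per unit price $r_i\geq0$. The providers simultaneously buy any part of their offers. The holdings $\mathbf C=(C_1,\dots,C_n)$ are observed, and prices are then set simultaneously. Payments for spectrum are transfers and do not enter $T$.

An \emph{equilibrium} of this game is a sub-game perfect equilibrium with pure purchases. It is \emph{locally pure} if prices are pure at the equilibrium holdings and after every sufficiently small unilateral reduction of a purchase. Every pure-strategy equilibrium, which is the kind sought in~\cite{SHB}, is locally pure. An allocation $\mathbf C$ \emph{clears} at given per unit prices if the offers $C_i-e_i$ are bought in full in some equilibrium.

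There is no whitespace except in Theorem~\ref{thm:linear}. There $d=1$, and a free band of width $W$ carries traffic $W\lambda$ at latency $\lambda$. This traffic is added to the sum in \eqref{eq:wardrop}, and its latency cost is subtracted from $T$.

\section{Equilibria Given Bandwidth Holdings}\label{sec:results}

Suppose that every provider carries positive traffic, and define
\begin{align*}
k_0=-D'(\lambda),\quad k_i=\frac{q_i}{d\,l_i},\quad K=\sum_{j=0}^nk_j,\quad s_j=\frac{k_j}{K}.
\end{align*}
From \eqref{eq:wardrop} we get $\partial\lambda/\partial p_i=s_i$ and $\partial q_i/\partial p_i=-k_i(1-s_i)$. The first-order conditions, which are standard in this literature~\cite{AO}, are therefore
\begin{align}\label{eq:foc}
p_i=\frac{d\,l_i}{1-s_i},\qquad i=1,\dots,n .
\end{align}
A \emph{critical point} is a price vector at which all $q_i>0$ and \eqref{eq:foc} holds.

\begin{prop}\label{prop:crit}
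For each $\mathbf C\in(0,\infty)^n$ there is exactly one critical point, and it is continuously differentiable in $\mathbf C$. Any pure price equilibrium equals it. Conversely, it is a price equilibrium if $d=1$, or if $s_i\leq1/(d+1)$ for $i=1,\dots,n$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:crit}.
\end{IEEEproof}

We write $R_i(\mathbf C)$ for the revenue of provider $i$ at the critical point. As an illustration, take $D(\lambda)=1-\lambda$, $d=1$ and $C_1=C_2=1/2$. Both equilibrium prices are $2/5$, whereas the quantity-based formula of~\cite{SHB} gives $3/7$.

With nonlinear latencies, pure price equilibria need not exist~\cite{AO}. The next bounds hold for mixed equilibria as well.

\begin{prop}\label{prop:mixed}
Consider any price equilibrium, pure or mixed, and let $S=C_2+\dots+C_n$.
\begin{enumerate}
\item[(a)] If $C_1$ is a largest holding and $S>0$, then no provider asks more than $2dS^{-d}$.
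\item[(b)] There is $A_0>0$, depending only on $D$ and $d$, with the following property. If $A\geq A_0$, $C_1\geq A/d$ and $S\leq A$, and provider $1$ follows her equilibrium strategy, then
\begin{align*}
\lambda\geq\pi(A):=A^{-d}/(24d)
\end{align*}
whatever the other providers ask.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:mixed}.
\end{IEEEproof}

\section{Accounting For Purchase Decisions}\label{sec:invest}

We begin with the sign of the marginal value of bandwidth.

\begin{lem}\label{lem:value}
\begin{enumerate}
\item[(a)] If $n\geq d+2$ and $0<C_1\leq C_2=\dots=C_n$, then the critical point is a price equilibrium and $\partial R_1/\partial C_1>0$.
\item[(b)] Let $d\geq2$ and $2\leq n\leq d+1$. There is $\lambda_1>0$, depending only on $D$ and $d$, such that $\partial R_1/\partial C_1<0$ whenever $C_1$ is a largest holding and the critical point has $\lambda<\lambda_1$.
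\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:value}.
\end{IEEEproof}

Part (b) is uniform over all divisions of the spectrum, including very unequal ones. This lets us rule out every choice of offers in our main result.

\begin{thm}\label{thm:main}
Let all endowments be at most $\bar e$.
\begin{enumerate}
\item[(a)] Let $n\geq d+2$. For every $C>\bar e$, the allocation $(C,\dots,C)$ clears at a common positive per unit price in a locally pure equilibrium. Its welfare tends to $T_\infty$ as $C\to\infty$.
\item[(b)] Let $2\leq n\leq d+1$. There is $\delta>0$, depending only on $D$, $d$ and $\bar e$, such that for all offers and all non-negative per unit prices, every locally pure equilibrium has
\begin{align*}
T\leq(1-\delta)T_\infty .
\end{align*}
\item[(c)] If $n=2$, or if $2(n-1)\ln(10^4d^3)\leq d+1$, then the conclusion of (b) holds for all equilibria, with mixed prices allowed in every sub-game.
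\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The duopoly with linear latency studied in~\cite{SHB} is one provider short of the threshold. For linear demand we can locate its welfare ceiling closely and also include whitespace. Let $\tau\approx0.91082$ be the positive root of $2\tau^3+3\tau^2=4$, and set
\begin{align*}
\eta=\frac{4\tau(1+\tau-\tau^2)}{(1+\tau)^2(2-\tau)^2}\approx0.90943 .
\end{align*}

\begin{thm}\label{thm:linear}
Let $n=2$, $d=1$ and $D(\lambda)=1-\lambda$, with whitespace $W\geq0$ and endowments at most $4/3$. Let the pure price equilibrium be played in every sub-game.
\begin{enumerate}
\item[(a)] For all offers and all non-negative per unit prices, every equilibrium has
\begin{align*}
\frac{T}{T_\infty}\leq1-\frac{1-\eta}{1+W}.
\end{align*}
\item[(b)] Let $C$ exceed both endowments. The allocation $(C,C)$ clears at a positive price if $C\leq10(1+W)$. It clears at no non-negative prices if
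\begin{align*}
C>\frac{\tau}{1-\tau}(1+W)\approx10.21(1+W).
\end{align*}
For $W=0$ and $C=10$, it gives $T/T_\infty=7205/7938>0.9076$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:linear}.
\end{IEEEproof}

\section{Discussion}\label{sec:discuss}

The loss in Theorem~\ref{thm:linear} comes from the purchase stage. If both duopolists were made to hold unboundedly large bands, welfare would tend to $T_\infty$. Left to choose, and without whitespace, they forgo more than $9\%$ of it. Concavity of revenue fails as well. Once the rival holds more than $10(1+W)$, a provider's revenue rises, falls and rises again in her own bandwidth (Appendix~\ref{app:linear}). Thus neither Lemma~1 of~\cite{SHB} nor the sale of arbitrary allocations at non-negative prices carries over to price competition.

The results suggest two remedies in the linear case. One is a third provider, which removes the ceiling. The other is whitespace. In~\cite{SHB}, whitespace displaces a monopolist's purchases one for one. For price-setting duopolists, each unit of it raises the amount that can be sold in equal shares by about twenty units. Leaving $1/21$ of the total bandwidth unlicensed always suffices for the rest to clear in equal shares. Any fraction below $(1-\tau)/(1+\tau)\approx1/21.4$ fails when the total is large.

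Our results have several limitations. For $3\leq n\leq d+1$ outside the range of Theorem~\ref{thm:main}(c), we have not excluded better outcomes that are supported by mixed pricing. When $d$ is not an integer, the single value of $n$ between $d+1$ and $d+2$ is not covered. The lower bounds constrain the equilibria that exist, and do not assert existence for every set of offers. Finally, all providers have the same latency function, and sales are at per unit prices. Subsidies or indivisible licenses with build-out requirements could change the conclusions.

\section{Conclusions}\label{sec:conc}

We studied whether per unit prices can place abundant spectrum with providers who compete in prices. With concave demand, power latency of integer degree $d$ and locally pure pricing, welfare can be brought arbitrarily close to the full surplus exactly when there are at least $d+2$ providers. In the linear duopoly with small endowments and no whitespace, the limit is about $91\%$.

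\appendices

\section{Critical Points}\label{app:crit}

For fixed holdings, $\lambda$ is at least its positive value at zero prices. Each provider can therefore earn positive revenue by asking a small price. Hence a pure equilibrium has $q_i>0$ and $0<p_i<\lambda<p_{\max}$ for all $i$, and so it is a critical point.

\subsection{Parametrization by shares}
As is common for aggregative games, we use the shares as coordinates. Define
\begin{align*}
f(s)=\frac{d\,s(1-s)}{d+1-s},\qquad h(s)=s^{1/d}\Big(\frac{f(s)}{d}\Big)^{1-1/d},
\end{align*}
together with $M=dK\lambda^{1-1/d}$ and $F=\sum_{i=1}^nf(s_i)$. The function $f$ is concave, and it is increasing on $[0,1/2]$. Using $p_i+l_i=\lambda$ in \eqref{eq:foc} gives
\begin{align}\label{eq:param}
\begin{split}
p_i&=\frac{d\,\lambda}{d+1-s_i},\qquad l_i=\frac{\lambda(1-s_i)}{d+1-s_i},\\
q_i&=K\lambda f(s_i),\qquad\ \ C_i=Mh(s_i).
\end{split}
\end{align}
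Summing the $q_i$, the elasticity $\varepsilon=-\lambda D'(\lambda)/D(\lambda)$ satisfies $\varepsilon=s_0/F$. As a function of $\lambda$, it has positive derivative and maps $(0,p_{\max})$ onto $(0,\infty)$.

Let $\Sigma=\{\mathbf s\in(0,1)^n:\sum_{i=1}^ns_i<1\}$. Each $\mathbf s\in\Sigma$ determines in turn $s_0=1-\sum_{i=1}^ns_i$, then $\lambda$, then $K=-D'(\lambda)/s_0$. Through \eqref{eq:param} it then determines holdings $\Gamma(\mathbf s)$ and a critical point for them. All critical points arise in this way, so it suffices to show that the $C^1$ map $\Gamma:\Sigma\to(0,\infty)^n$ is a diffeomorphism.

If $s_i>s_j$, then $f(s_i)>f(s_j)$, because $s_i+s_j<1$. Thus shares, traffic and holdings are ordered in the same way. In particular, all rivals of a largest provider have $s_j<1/2$.

\subsection{Varying one holding}
Let provider $1$ be any provider whose rivals all have $s_j<1/2$. On $[0,1/2]$ define
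\begin{align*}
\Delta(s)&=(d+1)(1-2s)+s+s^2,\qquad v(s)=\frac{s}{\Delta(s)},\\
w(s)&=\frac{s(1-s)(d+1-s)}{\Delta(s)}=s\big(1+(d-1)v(s)\big).
\end{align*}
Here $\Delta$ decreases to $\Delta(1/2)=3/4$, so $v$ and $w$ are increasing. Direct differentiation gives $h/h'=w$ and $wf'/f=1-v$. Put $t=1-s_1$, let $y_i=f(s_i)/F$ be the traffic shares, and set
\begin{align*}
\varphi&=\frac{f'(s_1)}{f(s_1)}=\frac1{s_1}-\frac1t+\frac1{d+t},\\
\omega&=s_0+\sum_{j\geq2}w(s_j)\geq t,\qquad U=\sum_{j\geq2}y_jv(s_j),\\
\kappa&=s_0\Big(d\,\frac{\lambda D''(\lambda)}{D'(\lambda)}+d-1\Big)\geq0 .
\end{align*}

Consider a tangent vector to $\Sigma$ along which $C_2,\dots,C_n$ are stationary. Write dots for derivatives along it and hats for logarithmic derivatives. Let
\begin{align*}
\xi=\dot s_1,\quad m=\hat M,\quad z=-\hat\lambda/d,\quad G=m+\varphi\xi .
\end{align*}
By \eqref{eq:param}, $\dot s_j=-w(s_j)m$ and $\hat q_j=v(s_j)m-z$ for $j\geq2$, while $\hat q_1=G-z$. From $s_0=-D'/K$ we get $\dot s_0=-s_0m-\kappa z$. Differentiating $\sum_{j=0}^ns_j=1$ and $\sum_iq_i=D(\lambda)$ now gives
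\begin{align}\label{eq:lin}
\omega m+\kappa z=\xi,\qquad(1+d\varepsilon)z=y_1G+Um .
\end{align}
We also have
\begin{align}\label{eq:hats}
\begin{split}
\hat R_1&=G+\frac{\xi}{d+t}-(d+1)z,\\
\hat C_1&=G+\frac{\xi}{t(d+t)} .
\end{split}
\end{align}
With $G_*=1+\varphi\omega$, solving \eqref{eq:lin} yields
\begin{align}\label{eq:z}
z=\xi\,\frac{y_1G_*+U}{\omega(1+d\varepsilon)+\kappa(y_1+U)} .
\end{align}
So $\xi$ determines $z$, $m$ and the whole tangent vector. Since only $n-1$ linear constraints were imposed, every value of $\xi$ occurs.

We claim that
\begin{align}\label{eq:Gstar}
G_*\geq\omega/(d+t).
\end{align}
This is clear if $t\geq1/2$. If $t<1/2$, then
\begin{align}\label{eq:vt}
v(t)\leq\frac{t}{(d+1)(1-2t)} .
\end{align}
Hence $\omega\leq t(1+(d-1)v(t))\leq ts_1/(1-2t)$. The claim follows because $1/t-1/s_1=(1-2t)/(ts_1)$.

Now take $\xi=1$. Then $z>0$ by \eqref{eq:z} and \eqref{eq:Gstar}, so \eqref{eq:lin} gives
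\begin{align}\label{eq:G}
(y_1+U)G>U\varphi .
\end{align}
If $\varphi\geq0$, then $G>0$ and $\hat C_1>0$. If $\varphi<0$, then $t<1/2$ and $|\varphi|\leq(1-2t)/(ts_1)$. Since $f(s)v(s)/s=f(s)/\Delta(s)$ is increasing on $[0,1/2]$,
\begin{align*}
\sum_{j\geq2}f(s_j)v(s_j)\leq f(t)v(t)\leq f(s_1)v(t).
\end{align*}
That is, $U\leq y_1v(t)$. By \eqref{eq:G} and \eqref{eq:vt},
\begin{align*}
G>-v(t)|\varphi|\geq-\frac1{(d+1)s_1}>-\frac1{t(d+t)} .
\end{align*}
Thus $\hat C_1>0$ whenever $\xi>0$. Consequently $\partial R_1/\partial C_1$ will have the sign of $\hat R_1$ for $\xi>0$. Taking provider $1$ to be a largest one also shows that the Jacobian of $\Gamma$ is nonsingular everywhere.

\subsection{Existence and uniqueness}
Let $\Gamma(\mathbf s)$ range over a compact subset of $(0,\infty)^n$, with provider $1$ a largest one. The inequality $D(\lambda)\leq\lambda^{1/d}\sum_iC_i$ keeps $\lambda$ away from zero. For $j\geq2$ we have $l_j\geq\lambda/(2d+1)$, so $l_j$ and $q_j$ stay away from zero. So do $q_1\geq q_2$ and $l_1=(q_1/C_1)^d$. Hence $k_0,\dots,k_n$ are bounded above and away from zero, and $\mathbf s$ stays in a compact subset of $\Sigma$. Thus $\Gamma$ is proper.

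By Hadamard's theorem~\cite{Go}, a proper $C^1$ map of $\mathbb R^n$ to itself with everywhere nonsingular Jacobian is a diffeomorphism. This applies to $\Gamma$, since $\Sigma$ and $(0,\infty)^n$ are both diffeomorphic to $\mathbb R^n$.

\subsection{Sufficiency}
Fix $i$ and let
\begin{align*}
\mu=\frac{q_i}{K-k_i}=\frac{d\,\lambda s_i}{d+1-s_i}=\lambda-(d+1)l_i .
\end{align*}
Suppose that a deviation gives provider $i$ traffic $q>0$ and moves the delivered price to $\lambda+x$. Her revenue becomes $q(\lambda+x)-q^{d+1}/C_i^d$. The subtracted term is convex in $q$, with slope $\lambda-\mu$ at $q_i$. Her gain is therefore at most $q(\mu+x)-q_i\mu$, and we may assume that $x>-\mu$.

If $s_1,\dots,s_n\leq1/(d+1)$, then $\mu\leq\lambda/(d+2)\leq l_j$ for every $j$. The traffic of rival $j$ then changes by
\begin{align*}
q_j\big((1+x/l_j)^{1/d}-1\big)&\geq\frac{q_j}{d}\ln(1+x/l_j)\\
&\geq\frac{k_jx}{1+x/l_j}\geq\frac{k_jx}{1+x/\mu}.
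\end{align*}
If $d=1$, the change is at least $k_jx\geq k_jx/(1+x/\mu)$, with no condition on the shares. By concavity, demand changes by at most $-k_0x\leq-k_0x/(1+x/\mu)$. Hence
\begin{align*}
q\leq q_i-\frac{(K-k_i)x}{1+x/\mu}=\frac{q_i\mu}{\mu+x},
\end{align*}
and the deviation is not profitable.

\section{Mixed Prices}\label{app:mixed}

(a) Let $\bar p$ be the largest price in the union of the supports, and let it belong to the support of provider $i$. By continuity it is a best response. Her equilibrium revenue is positive, so $\bar p>0$ and $\mathbb E[q_i(\bar p)]>0$.

Fix rival prices from the supports for which $q_i(\bar p)>0$. Then all rivals carry traffic and $l_i$ is the smallest latency, so $l_i\leq S^{-d}$. The rivals hold at least $S$ in total and carry at most one unit. Jensen's inequality therefore gives
\begin{align*}
K-k_i\geq\frac1d\sum_{j\neq i}C_j\Big(\frac{q_j}{C_j}\Big)^{1-d}\geq\frac{S^d}{d}.
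\end{align*}
It follows that
\begin{align*}
-\frac{\partial q_i}{\partial p_i}=\frac{q_i}{d\,l_i+q_i/(K-k_i)}\geq\frac{q_iS^d}{2d}.
\end{align*}
Since $q_i$ is non-increasing in $p_i$ for all rival prices, Fatou's lemma yields
\begin{align*}
\liminf_{x\downarrow0}\frac{\mathbb E[q_i(\bar p-x)-q_i(\bar p)]}{x}\geq\frac{S^d}{2d}\,\mathbb E[q_i(\bar p)].
\end{align*}
Because $\bar p$ is a best response, the quotient on the left is at most $\mathbb E[q_i(\bar p)]/(\bar p-x)$. Hence $\bar p\leq2dS^{-d}$.

(b) Let $\gamma=d/(d+1)$ and $\bar\lambda=(\gamma/A)^d\geq A^{-d}/3$. Choose $A_0$ so that $A\geq A_0$ implies $\bar\lambda<p_{\max}$ and $D(\bar\lambda)\geq1-1/(2d+2)$.

Whenever $\lambda\leq\bar\lambda$, the rivals of provider $1$ carry at most $\gamma$, so she carries at least $1/(2d+2)$. If she asks $\bar\lambda/2$ and $\lambda>\bar\lambda$, she carries at least $(A/d)(\bar\lambda/2)^{1/d}\geq1/(2d+2)$. She can thus secure revenue $\bar\lambda/(8d)\geq\pi(A)$. Her traffic is at most one, so every price in her support is at least $\pi(A)$. Finally, whatever the others ask, either $\lambda>\bar\lambda\geq\pi(A)$, or she carries traffic and $\lambda>p_1\geq\pi(A)$.

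\section{Marginal Value Of Bandwidth}\label{app:value}

We use the notation of Appendix~\ref{app:crit}.

\subsection{At least $d+2$ providers}
The rivals have a common share $s_2<t/(d+1)$. Also $s_1\leq s_2$, and both $s_1$ and $y_1$ are at most $1/(d+2)$. The critical point is thus an equilibrium by Proposition~\ref{prop:crit}.

Take $\xi=1$. Since $\varphi>0$, \eqref{eq:G} gives $G>0$. Since $z>0$, \eqref{eq:lin} gives $z\leq y_1G+Um$. Then \eqref{eq:hats} implies
\begin{align*}
\hat R_1\geq\frac{G}{d+2}+\frac1{d+1}-(d+1)Um .
\end{align*}
This is positive if $m\leq0$. If $m>0$, then $1/m\geq\omega\geq t$ by \eqref{eq:lin}, and so
\begin{align*}
G/m\geq1+\varphi t\geq t/s_1\geq(d+2)t .
\end{align*}
Moreover,
\begin{align*}
(d+1)U\leq(d+1)v(s_2)\leq\frac{t}{\Delta(\frac1{d+1})}=\frac{t(d+1)^2}{d^3+d^2+1}.
\end{align*}
Combining these bounds,
\begin{align*}
\frac{\hat R_1}{mt}&\geq1+\frac1{d+1}-\frac{(d+1)^2}{d^3+d^2+1}\\
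&=\frac{(d^2+d-1)^2}{(d+1)(d^3+d^2+1)}>0 .
\end{align*}

\subsection{At most $d+1$ providers}
Since $\varepsilon\to0$ as $\lambda\to0$, it suffices to prove $\hat R_1<0$ for small $\varepsilon$. All implied constants depend only on $D$ and $d$. We keep track of factors of $t$, because $t$ can be arbitrarily small.

From $f(s)\leq s(1-s)$ we get $F\leq2t$. Hence $s_0=\varepsilon F\leq2\varepsilon t$ and $\kappa=O(\varepsilon t)$. As provider $1$ is a largest one,
\begin{align}\label{eq:large}
s_1\geq\frac{1-2\varepsilon}{d+1},\qquad y_1\geq\frac1{d+1}.
\end{align}
Since $v(s)\leq4s/3$, both $\omega$ and $U$ are $O(t)$. Since $\omega\geq t$, we also have $0<G_*\leq\omega/s_1+\omega/d=O(t)$.

Take $\xi=\omega$. By \eqref{eq:z}, $z=y_1G_*+U+O(\varepsilon t)$. By \eqref{eq:lin}, $m=1+O(\varepsilon t)$, so $G=G_*+O(\varepsilon t)$. Substitute these in \eqref{eq:hats}. The coefficient of $G_*$ is $1-(d+1)y_1\leq0$, so \eqref{eq:Gstar} gives
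\begin{align}\label{eq:Rup}
\hat R_1\leq\frac{(2-(d+1)y_1)\,\omega}{d+t}-(d+1)U+O(\varepsilon t).
\end{align}

We now compare the rivals with $d$ equal ones. Let $u=t/d\leq1/2$ and $g(s)=d\,s/(d+1-s)^2$, so that $fv=wg$. Both $w$ and $g$ are increasing, $g$ is convex, and there are $n-1\leq d$ rivals. Chebyshev's sum inequality followed by Jensen's inequality gives
\begin{align*}
FU=\sum_{j\geq2}w(s_j)g(s_j)&\geq(\omega-s_0)\,g\Big(\frac{t-s_0}{d}\Big)\\
&\geq\omega\big(g(u)-O(\varepsilon t)\big).
\end{align*}
Since $f$ is concave, $f(0)=0$ and $f$ increases on $[0,1/2]$, we also have $F\leq f(s_1)+d\,f(u)$. Define $H$ by
\begin{align*}
d\,t\,H(u)&=(d+1)(d+t)g(u)\\
&\quad+(d-1)f(s_1)-2d\,f(u).
\end{align*}
Using $y_1=f(s_1)/F$, inequality \eqref{eq:Rup} becomes
\begin{align}\label{eq:RH}
\hat R_1\leq-\frac{d\,t\,\omega}{(d+t)F}\big(H(u)-O(\varepsilon)\big)+O(\varepsilon t).
\end{align}
Substituting $t=du$ and $s_1=1-du$ gives
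\begin{align*}
H(u)&=\frac{(d+1)(1+u)}{(d+1-u)^2}+\frac{(d-1)(1-du)}{d(1+u)}\\
&\quad-\frac{2(1-u)}{d+1-u}.
\end{align*}
We have $H(0)=(d^2-d-1)/(d^2+d)>0$, as $d\geq2$. For $0<u\leq1/(d+1)$ we have $d(1+u)\leq d+1-u\leq d+1$, and so
\begin{align*}
(d+1-u)H(u)\geq3u-1+(d-1)(1-du).
\end{align*}
The right side is affine in $u$. It equals $d-2\geq0$ at $u=0$ and $1/(d+1)$ at $u=1/(d+1)$. Thus $H$ is positive on $[0,1/(d+1)]$, and by continuity it exceeds a positive constant on a slightly longer interval.

By \eqref{eq:large}, $u\leq1/(d+1)+O(\varepsilon)$. Finally, $\omega/((d+t)F)\geq1/(2d+2)$. So for small $\varepsilon$, \eqref{eq:RH} gives $\hat R_1\leq-ct+O(\varepsilon t)$ with a constant $c>0$. This is negative for all sufficiently small $\varepsilon$, uniformly in the holdings.

\section{The Purchase Game}\label{app:main}

(a) Let the critical point be played at $(C,\dots,C)$ and after every unilateral reduction to a positive holding. It is a price equilibrium by Lemma~\ref{lem:value}(a). In all other sub-games choose any price equilibrium.

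Put $\rho(c)=R_1(c,C,\dots,C)$ and $\rho(0)=0$. By Lemma~\ref{lem:value}(a), $\rho$ has a continuous positive derivative on $(0,C]$. Hence
\begin{align}\label{eq:r}
r=\inf_{0\leq c<C}\frac{\rho(C)-\rho(c)}{C-c}>0 .
\end{align}
At the price $r$, buying the whole offer is a best response for each provider. Since $1\geq nC(\lambda/(2d+1))^{1/d}$, we have $\lambda\to0$ as $C\to\infty$. All latencies are at most $\lambda$, so $T\to T_\infty$.

For (b) and (c) it suffices to bound $\lambda$ away from zero, because $T\leq\int_0^{D(\lambda)}P$. In both parts $n-1\leq d$. Order the equilibrium holdings as $C_1\geq C_2\geq\cdots$, and let $S=C_2+\dots+C_n$.

Any bound $S\leq A$ with $A\geq A_0$ gives a positive lower bound on $\lambda$ that depends only on $A$, $D$ and $d$. If $C_1\geq A$, this is Proposition~\ref{prop:mixed}(b). Otherwise it follows from $D(\lambda)\leq2A\lambda^{1/d}$.

(c) Fix $\theta\in(0,1)$ and suppose that $\theta S\geq\max(A_0,d\bar e)$. Provider $2$ earns at most $2dS^{-d}$ by Proposition~\ref{prop:mixed}(a). Since $C_2\geq S/(n-1)$, she can reduce her holding to $\theta C_2\geq\bar e$, and this does not raise her payment.

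After this deviation, Proposition~\ref{prop:mixed}(b) applies with $A=S-(1-\theta)C_2$. By asking $\pi(A)/2$ she would earn at least
\begin{align*}
\theta C_2\Big(\frac{\pi(A)}2\Big)^{1+1/d}\geq\frac{\theta C_2}{2304\,d\,A^{d+1}},
\end{align*}
where we used $(48d)^{1/d}\leq48$. Her revenue in the continuation equilibrium is at least this large. The deviation is therefore profitable unless
\begin{align*}
\frac{\theta}{n-1}\Big(1-\frac{1-\theta}{n-1}\Big)^{-(d+1)}\leq4608\,d^2 .
\end{align*}
For $n=2$ the left side is $\theta^{-d}$, and the inequality fails for a small $\theta$ depending only on $d$. In the other case take $\theta=1/2$. The left side is then at least $\exp(\frac{d+1}{2n-2})/(2d)\geq5000d^2$, and the inequality fails again. Hence every equilibrium has $S<\max(A_0,d\bar e)/\theta$, which bounds $\lambda$ away from zero.

(b) By (c) we may assume $n\geq3$, so $d\geq2$. If $S=0$ or $C_1\leq\bar e$, then $S\leq d\bar e$ and we are done. Otherwise at least two providers hold bandwidth, and provider $1$ can reduce her purchase. Discard the providers with no bandwidth. By local purity and Proposition~\ref{prop:crit}, her revenue is given by $R_1$ both at the equilibrium and after small reductions. Hence $\partial R_1/\partial C_1\geq r_1\geq0$, and Lemma~\ref{lem:value}(b) gives $\lambda\geq\lambda_1$.

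\section{The Linear Duopoly}\label{app:linear}

With whitespace, the providers face the demand $1-(1+W)\lambda$. Multiplying all prices by $1+W$ and dividing all holdings by $1+W$ turns this into the market with $W=0$. Traffic is unchanged, revenues are multiplied by $1+W$, and endowments remain at most $4/3$. The welfare loss in the original market is
\begin{align*}
T_\infty-T=\Big(\frac12+W\Big)\lambda^2+\sum_i\frac{q_i^2}{C_i}.
\end{align*}
This is at least $1/(1+W)$ times the loss in the rescaled market. It therefore suffices to treat $W=0$.

Let $a=C_1/(1+C_1)$, $b=C_2/(1+C_2)$ and $x=ab$. When both providers carry traffic, \eqref{eq:wardrop} gives $q_1=a(1-b+bp_2-p_1)/(1-x)$, and symmetrically for provider $2$. The equilibrium of Proposition~\ref{prop:crit} is thus
\begin{align*}
p_1=\frac{2-b-x}{4-x},\qquad q_1=\frac{ap_1}{1-x}.
\end{align*}
These formulas give the correct traffic and revenues also when a holding is zero. Differentiating $R_1=p_1q_1$ gives
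\begin{align*}
\frac{\partial R_1}{\partial a}&=\frac{(2-b-x)\,N(x,b)}{(1-x)^2(4-x)^3},\\
N(x,b)&=(5x^2-10x+8)-b(4+x-2x^2).
\end{align*}
As a quadratic in $x$, $N$ has discriminant $3(11b-10)(b+2)$. At equal holdings,
\begin{align}\label{eq:diag}
N(b^2,b)=(1-b)(b+2)(4-3b^2-2b^3).
\end{align}
For $10/11<b<1$, $N$ is positive at $x=0$, negative at $x=4/5$, and equal to $2(1-b)^2(4+b)>0$ at $x=b$. This gives the shape described in Section~\ref{sec:discuss}.

Let $\nu=(1-a)(1-b)/(1-x)=1/(1+C_1+C_2)$. Adding the revenues to the consumer surplus $(q_1+q_2)^2/2$, and using $T_\infty=1/2$, we find $T/T_\infty=\Theta(x,\nu)$, where
\begin{align*}
\Theta(x,\nu)=\frac{12-2x-x^2-2\nu(8-3x)+\nu^2(2-x)^2}{(4-x)^2}.
\end{align*}
On $[0,1]^2$ this is decreasing in $\nu$. It is non-decreasing in $x$, because
\begin{align*}
(4-x)^3\,\frac{\partial\Theta}{\partial x}=(1-\nu)\big(16-10x+4\nu(2-x)\big).
\end{align*}

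\subsection{Equal holdings}
If $C\leq10$, then $b\leq10/11<\tau$. So $N(\cdot,b)$ is non-negative with at most one zero, and it is positive at $a=b$ by \eqref{eq:diag}. Revenue is thus strictly increasing in own bandwidth, with positive derivative at $C$, and the price \eqref{eq:r} is positive.

If $C>\tau/(1-\tau)$, then \eqref{eq:diag} is negative, and either provider gains by buying slightly less. Finally, $\Theta(100/121,1/21)=7205/7938$. This proves part (b).

\subsection{The welfare ceiling}
In any equilibrium $N(x,b)\geq0$. If provider $1$ buys a positive amount, this follows from optimality. If she does not, then $x\leq a\leq4/7$, and $N(x,b)\geq N(x,1)=(1-x)(4-7x)\geq0$. Likewise $N(x,a)\geq0$. Labeling the providers so that $a\leq b$, we obtain
\begin{align*}
\sqrt x\leq b\leq\beta(x):=\frac{5x^2-10x+8}{4+x-2x^2}.
\end{align*}
In particular $N(x,\sqrt x)\geq0$, so $x\leq\tau^2$ by \eqref{eq:diag}.

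If $x\leq3/5$, then $\Theta\leq\Theta(3/5,0)<0.904<\eta$. Now let $x\in[3/5,\tau^2]$. For fixed $x$, the sum $a+b=b+x/b$ increases with $b\geq\sqrt x$. Hence $\nu$ is at least its value at $b=\beta(x)$, which is
\begin{align*}
\nu_0(x)=\frac{2(7x-4)(1-x)^2(4+x)}{(4+x-2x^2)(5x^2-10x+8)} .
\end{align*}
This function is log-concave on $[3/5,1)$. Indeed, the numerator contributes at most $-2/(1-x)^2\leq-12.5$ to $(\ln\nu_0)''$. The two factors of the denominator are at least $3$. Their first derivatives are at most $3$ and $4$ in absolute value, and their second derivatives are $-4$ and $10$. So they contribute at most $7/3$ and $16/9$, respectively.

The minimum of $\nu_0$ on a sub-interval is therefore attained at an endpoint. We have
\begin{align*}
\nu_0(3/5)>0.019,\qquad\nu_0(2/3)=\frac7{136}>\frac{1-\tau}{1+\tau}=\nu_0(\tau^2).
\end{align*}
For $x\in[3/5,2/3]$ this gives $\Theta\leq\Theta(2/3,0.019)<0.9$. For $x\in[2/3,\tau^2]$ it gives $\Theta\leq\Theta(\tau^2,\frac{1-\tau}{1+\tau})$. The last value is the welfare ratio at $a=b=\tau$, which equals $\eta$. This proves part (a).

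\end{document}
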